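\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{setspace}
\usepackage{geometry}
\usepackage[english]{babel}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\eps{\varepsilon}

\begin{document}

\title[The nucleolus and frequent integer weights]{A short proof that the nucleolus is proportional to integer weights that occur often enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\small Kurz, Napel and Nohn showed that the nucleolus of a majority game with integer weights equals the vector of relative weights if every weight occurs often enough. We give a short proof under a weaker premise. With relative quota $\bar q\in(0,1)$ and largest weight $w_1$, it suffices that every weight occurs more than $w_1/\min\{\bar q,1-\bar q\}$ times. For $w_1\ge 2$, the numerator cannot be replaced by any number below $w_1-1$.
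\end{abstract}

\maketitle

\setstretch{1.2}

\section{Introduction}
\label{sec:intro}

\noindent The \emph{nucleolus} of Schmeidler \cite{Schmeidler} divides the surplus of a cooperative game so that the most dissatisfied coalition is treated as well as possible, then the second most dissatisfied one, and so on. In a \emph{weighted majority game (WMG)} a coalition can claim the whole surplus if its members' weights reach a given quota, and nothing otherwise. The nucleolus can then be read as a list of prices for votes, and it has a foundation in legislative bargaining, see Montero \cite{Montero06}. It is natural to ask when these prices are proportional to the weights.

Early answers concern homogeneous games, see Peleg \cite{Peleg} and Peleg and Rosenm\"uller \cite{PR}. Kurz, Napel and Nohn \cite[Prop.~2]{KNN} gave an answer that does not need homogeneity. Suppose that the weights are integers which take $t$ distinct values, that the largest is $w_1$, and that each occurs at least $m^\circ$ times. They proved that the nucleolus equals the vector of relative weights if the relative quota $\bar q$ satisfies
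\begin{equation}\label{eq:old}
\min\{\bar q,1-\bar q\}\cdot m^\circ>2t{w_1}^2 .
\end{equation}
This parallels a result of Snyder, Ting and Ansolabehere \cite{STA} on bargaining in replicated games. The proof in \cite{KNN}, which is the only one we know of, singles out the most overpaid and the most underpaid types of player. It derives four auxiliary inequalities, distinguishes three kinds of coalition with maximum excess, and then perturbs the nucleolus to reach a contradiction.

This note replaces these steps by a look at the signs in one sum. The argument needs only $w_1$ on the right-hand side of (\ref{eq:old}) (Prop.~\ref{prop:main}), and this is optimal up to an additive constant of 1 (Prop.~\ref{prop:sharp}). A similar computation shortens the proof of the other estimate in \cite{KNN}, which bounds the distance between nucleolus and relative weights (Prop.~\ref{prop:distance}).

One ingredient is taken from the proof in \cite{KNN}: a cheapest coalition cannot be made cheaper by exchanging two groups of players of equal total weight. We combine it with two familiar devices. The first is to compare the demand for each type of player with its supply. This is the idea behind Kohlberg's balancedness criterion \cite{Kohlberg} and behind Montero's characterization of proportional bargaining payoffs \cite{Montero17}. The second is to measure all payoffs against a critical price per unit of weight, as in Dantzig's treatment of the knapsack problem \cite{Dantzig}. None of these results is used below. We rely only on the existence and uniqueness of the nucleolus.

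\section{Nucleolus}
\label{sec:nucleolus}

\noindent Let $N=\{1,\ldots,n\}$ and write $x(S)=\sum_{i\in S}x_i$ for $x\in\mathbb{R}^n$ and $S\subseteq N$. A \emph{representation} $[q;w]$ consists of weights $w_1\ge\ldots\ge w_n\ge 0$ and a quota $0<q\le w(N)$. Coalition $S$ is \emph{winning}, with worth $v(S)=1$, if $w(S)\ge q$; otherwise $v(S)=0$. Relative weights and quota are $\bar w=w/w(N)$ and $\bar q=q/w(N)$. Players with the same weight form a \emph{type}, and $m^\circ$ is the size of the smallest type.

An \emph{imputation} is a vector $x$ with $x(N)=1$ and $x_i\ge v(\{i\})$ for all $i$. The \emph{excess} of $S$ at $x$ is $v(S)-x(S)$. If imputations exist, then exactly one of them lexicographically minimizes the list of all excesses in decreasing order \cite{Schmeidler}. This is the nucleolus $x^*$. It belongs to the \emph{nucleus}, the set of imputations that minimize the largest excess.

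We need two direct consequences of the definition. First, $x^*$ pays players of the same type equally, because swapping their payoffs leaves the ordered list of excesses unchanged. Second, let
\[
\alpha=\min\{\bar w(S): S\text{ is winning}\}.
\]
If no player wins alone, then $\bar w$ is an imputation with largest excess $1-\alpha$. So $x=x^*$, like every element of the nucleus, satisfies
\begin{equation}\label{eq:alpha}
x(S)\ge\alpha\quad\text{for all winning }S.
\end{equation}

\section{Results}
\label{sec:results}

\noindent The main result is the following.\footnote{The proofs are collected in the Mathematical Appendix. That of Prop.~\ref{prop:main} comes first and is independent of the others.}

\begin{proposition}\label{prop:main}
Let $[q;w]$ be a representation with integer weights $w_1\ge\ldots\ge w_n\ge 0$. Then
\begin{equation}\label{eq:new}
x^*=\bar w\quad\text{if}\quad \min\{\bar q,1-\bar q\}\cdot m^\circ>w_1 .
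\end{equation}
\end{proposition}

Since $2t{w_1}^2>w_1$, this contains Prop.~2 of \cite{KNN} in full, including zero weights and non-integer quotas. The number of types no longer matters, and the dependence on $w_1$ is linear. For weights 4, 3 and 2 and $\bar q=1/2$, say, condition~(\ref{eq:old}) asks for 193 players of each type and condition~(\ref{eq:new}) for 9. If an integer representation with $\bar q<1$ is replicated $\rho$ times, with quota $\rho q$, then nucleolus and relative weights agree for every $\rho>w_1/\min\{\bar q,1-\bar q\}$.

It is remarked in \cite{KNN} that the nucleus is a single point under condition~(\ref{eq:old}). This, too, survives the weakening.

\begin{corollary}\label{cor:nucleus}
For integer weights with $\min\{\bar q,1-\bar q\}\cdot m^\circ>w_1$, the nucleus is $\{\bar w\}$.
\end{corollary}

Particular games may need far fewer players of each type. But a general threshold that depends only on $w_1$ cannot be much lower than ours.

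\begin{proposition}\label{prop:sharp}
For every integer $a\ge 2$ and every $\gamma<a-1$ there is an integer representation with $w_1=a$, two types and $\bar q>1/2$ such that $\min\{\bar q,1-\bar q\}\cdot m^\circ>\gamma$ but $x^*\ne\bar w$.
\end{proposition}

When weights are not integers or some types are rare, a critical price per unit of weight still gives a quick route to the distance bound in \cite[Lemma~1]{KNN}.\footnote{Kurz \cite[Lemma~4.1]{Kurz} proves a slightly sharper bound for all non-negative vectors of total 1 that give at least $q$ to each winning coalition, following the approach of \cite{KNN}.}

\begin{proposition}[Kurz, Napel and Nohn]\label{prop:distance}
Let $[q;w]$ be a representation with real weights, $w(N)=1$ and $0<q<1$, in which at most one player wins alone, so that $x^*$ exists. Then
\[
\Vert x^*-w\Vert_1\le\frac{2w_1}{\min\{q,1-q\}}.
\]
\end{proposition}

The limit result of \cite{KNN} follows as it does there. Take a sequence of games in which the \emph{largest} relative weight tends to 0 and $\bar q$ stays bounded away from 0 and 1. If the type of player~$i$ keeps a total relative weight of at least $\eps>0$, then equal treatment gives $|x_i^*/\bar w_i-1|\le\Vert x^*-\bar w\Vert_1/\eps\to 0$. So $x_i^*/x_j^*\to w_i/w_j$ for any two such players with fixed weights.

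\section*{Mathematical Appendix}

\noindent
\textbf{Proof of Proposition~\ref{prop:main}.}
From $w(N)\ge m^\circ w_1$ and the premise we get $q\ge\bar q\,m^\circ w_1>w_1$. So no player wins alone and $x^*$ satisfies (\ref{eq:alpha}). A lightest winning coalition stops winning when a member of positive weight leaves, so $\bar q\le\alpha<\bar q+\bar w_1\le\bar q+1/m^\circ$. The premise therefore gives
\begin{equation}\label{eq:room}
\min\{\alpha,1-\alpha\}\cdot m^\circ>w_1-1 .
\end{equation}

Let type $k$ consist of $n_k\ge m^\circ$ players, each with integer weight $\omega_k$ and nucleolus payoff $p_k\ge 0$. Among the coalitions of relative weight exactly $\alpha$, choose $T$ with the smallest $x^*(T)$. Let $T$ have $s_k$ members of type $k$, and put $d_k=s_k-\alpha n_k$. Then
\begin{equation}\label{eq:sums}
\sum_k d_k\omega_k=w(T)-\alpha w(N)=0
\qquad\text{and}\qquad
\sum_k d_kp_k=x^*(T)-\alpha\ge 0 .
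\end{equation}
Since $s_k$, $n_k$ and $w_1$ are integers, (\ref{eq:room}) yields
\begin{equation}\label{eq:stock}
d_k\ge 0\ \Rightarrow\ s_k\ge w_1
\qquad\text{and}\qquad
d_k\le 0\ \Rightarrow\ n_k-s_k\ge w_1 .
\end{equation}

By the first part of (\ref{eq:sums}), some type $h$ has $\omega_h>0$ and $d_h\le 0$. Choose such an $h$ with the smallest ratio $\lambda=p_h/\omega_h$, and consider any type $k$.
\begin{itemize}
\item If $p_k<\lambda\omega_k$, then $\omega_k>0$, and so $d_k>0$ by the choice of $h$.
\item If $p_k>\lambda\omega_k$, then $d_k<0$. Otherwise (\ref{eq:stock}) would let us replace $\omega_h$ members of type $k$ by $\omega_k$ outsiders of type $h$. This would keep the weight of $T$ and lower its payoff by $\omega_h(p_k-\lambda\omega_k)>0$, against the choice of $T$.
\end{itemize}
So every type with $p_k\ne\lambda\omega_k$ contributes a negative term to
\[
\sum_k d_k\,(p_k-\lambda\omega_k),
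\]
and all other terms are zero. But this sum is non-negative by (\ref{eq:sums}). Hence $x^*=\lambda w$, and $x^*(N)=1$ gives $x^*=\bar w$.
\hfill{$\square$}

\bigskip

\noindent
\textbf{Proof of Corollary~\ref{cor:nucleus}.}
Let $x$ be in the nucleus and let $y$ arise from $x$ by averaging within each type. Then $y(S)$ is the mean of $x(S')$ over all $S'$ that have the same number of members of each type as $S$. So $y$ is an imputation that satisfies (\ref{eq:alpha}) and is constant on types. The preceding proof used nothing else about $x^*$, hence $y=\bar w$. If $\bar w(S)=\alpha$, the mean is thus $\alpha$ and none of its terms is smaller, so $x(S)=\alpha$.

It remains to show that $x$ is constant on each type $k$. If $\omega_k=0$, this follows from $x\ge 0$ and $y=\bar w$. If $\omega_k>0$, it suffices to find a coalition of relative weight $\alpha$ with $0<s_k<n_k$. Indeed, for players $i\ne j$ of type $k$ we can arrange that it contains $i$ but not $j$, and swapping the two shows $x_i=x_j$.

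Start with any coalition of relative weight $\alpha$. It satisfies (\ref{eq:stock}) and the first part of (\ref{eq:sums}), and $0<\alpha<1$ by (\ref{eq:room}). If $s_k=0$, then $d_k<0$, so some type $h$ has $\omega_h>0$ and $d_h>0$. Replace $\omega_k$ members of type $h$ by $\omega_h$ players of type $k$. If $s_k=n_k$, take a type $h$ with $\omega_h>0$ and $d_h<0$ and make the reverse exchange. In either case $0<\omega_h\le w_1<n_k$ shows that the new coalition is as required.
\hfill{$\square$}

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:sharp}.}
For an integer $c\ge a$, take $2c-1$ heavy players of weight $a$, $2(a-1)$ light players of weight 1, and $q=ac+a-1$. Then no player wins alone, $m^\circ=2(a-1)$, and $\bar q=q/(2q-a)\in(1/2,1)$. As $c\to\infty$ we have $(1-\bar q)\,m^\circ\to a-1$, so this product exceeds $\gamma$ for large $c$.

Reducing modulo $a$ shows that the coalitions of weight exactly $q$ are those with $a-1$ light and $c$ heavy members. Let $u$ be the imputation that divides the surplus equally among the heavy players. It gives each of these coalitions $c/(2c-1)$. This exceeds $\bar q$, which is a proper weighted average of $c/(2c-1)$ and $1/2$. All other winning coalitions already receive more than $\bar q$ at $\bar w$. So for small $\eps>0$ the imputation $(1-\eps)\bar w+\eps u$ gives more than $\bar q$ to every winning coalition. Its largest excess is below $1-\bar q$, which is the largest excess at $\bar w$. Hence $x^*\neq\bar w$.
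\hfill{$\square$}

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:distance}.}
If $w_1\ge q$, the bound is at least 2 and holds trivially. Otherwise (\ref{eq:alpha}) applies. As in \cite{KNN}, collect players of positive weight in increasing order of $x_i^*/w_i$ until they form a winning coalition $T$. Then $w(T)<q+w_1$ and $x^*(T)\ge q$. Let $\lambda$ be the ratio of the last player added. The vector $z=x^*-\lambda w$ is non-positive on $T$ and non-negative elsewhere. Writing $r^+=\max\{r,0\}$, we obtain
\[
q\sum_i z_i^++(1-q)\sum_i(-z_i)^+=q\,z(N)-z(T)=q-x^*(T)+\lambda\big(w(T)-q\big)\le\lambda w_1 .
\]
Let $\delta=\frac12\Vert x^*-w\Vert_1=\sum_i(x_i^*-w_i)^+=\sum_i(w_i-x_i^*)^+$. If $\lambda\le 1$, then $\sum_i z_i^+\ge\delta$, so $q\delta\le w_1$. If $\lambda>1$, then $\sum_i(-z_i)^+\ge\lambda\delta$, so $(1-q)\delta\le w_1$.
\hfill{$\square$}

\end{document}
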